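# Receptive Fields of Posterior Prediction Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Translation equivariant neural processes (NPs) can generalise from small domains to large ones. The standard explanation assumes that the true posterior prediction map has two properties: (1) translation equivariance; and (2) a finite receptive field. We ask which ground truths have these properties. For scalar functions observed in noise, we show that the posterior has a finite receptive field exactly when the prior splits into independent patches of bounded diameter. Both properties therefore hold only for white noise. We then show that the receptive field assumption cannot hold with better than exponential accuracy. For every correlated stationary prior under binary observations, and every bounded or Gaussian one under Gaussian noise, any model with receptive field $R$ has error at least $e^{-CR}$ on some task with $O(R)$ context points. This rate is attained. The proof rests on a triangle inequality for Mahler measures, and needs no Markov or mixing assumption.

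## 1 Introduction

NPs (Garnelo et al., 2018) learn the map from a data set to the posterior distribution of the function that generated it. For stationary data this map is translation equivariant, and the symmetry has been built into both convolutional NPs (Gordon et al., 2019; Foong et al., 2020) and transformer NPs (Ashman et al., 2024).

Ashman et al. (2024, Theorem 2.2) explain why such models generalise spatially; see also Bruinsma (2024, Section 5.4). Their theorem compares two translation equivariant prediction maps that ignore all data further than $R/2$ from the targets. Under a further locality assumption, closeness on $[0,2R]$ implies closeness on every interval. In the intended application, one of the two maps is the true posterior.

It is easy to give a network a finite receptive field. The true posterior, however, is fixed by Bayes' rule, and it is not clear when it has one. Gaussian processes (GPs) with compactly supported kernels have been offered as examples, but a three-point calculation shows that they can fail (Section 4.1). This leaves open whether some other prior succeeds, exactly or almost exactly. Our contributions are:

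1. We classify all scalar priors whose posterior prediction map has a finite receptive field, for a class of likelihoods that includes additive noise, binary labels and Poisson counts. The only stationary ones are white noise.
2. For vector outputs and Gaussian noise, we show that the only stationary examples that are continuous in probability are deterministic.
3. We prove an exponential lower bound on the error of every model with a finite receptive field. Reaching error $\epsilon$ requires $R=\Omega(\log(1/\epsilon))$, and this order cannot be improved in general.

## 2 Background

We follow the notation of Ashman et al. (2024). Let $\mathcal X=\mathbb R^{D_x}$, and let the ground truth $P$ be the law of a random function $f\colon\mathcal X\to\mathbb R^{D_y}$. We write $f_x=f(x)$. A data set $\mathcal D$ is a finite, possibly empty, list of input–output pairs. Inputs may repeat.

### 2.1 Posterior Prediction Maps

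Given $f$, observations are independent, and an observation at $x$ has likelihood $p(y\mid f_x)$. This is a density on $\mathbb R^{D_y}$ or a mass function on a countable discrete set. We assume that $p(y\mid a)$ is strictly positive, continuous, and bounded in $a$ for each $y$.

A *prediction map* $\pi$ measurably assigns a stochastic process to each data set. The *posterior prediction map* is given by

$$\mathrm d\pi_P(\mathcal D)\propto L_{\mathcal D}\,\mathrm dP,\qquad L_{\mathcal D}(f)=\prod_{(x,y)\in\mathcal D}p(y\mid f_x).$$

It is translation equivariant if and only if $P$ is stationary (Ashman et al., 2024, Theorem 2.1).

### 2.2 Receptive Fields

For a finite list of targets $\mathbf x$, let $P_{\mathbf x}\pi(\mathcal D)$ be the marginal of $\pi(\mathcal D)$ at $\mathbf x$. Let $\mathcal D|_{\mathbf x,r}$ consist of the data within distance $r$ of some target. The map $\pi$ has *receptive field* $R$ if

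$$P_{\mathbf x}\pi(\mathcal D)=P_{\mathbf x}\pi(\mathcal D|_{\mathbf x,R/2})\qquad\text{for all }\mathcal D\text{ and }\mathbf x. \tag{1}$$

When $P$ is continuous in probability, it makes no difference to require (1) of $\pi_P$ only for distinct inputs. Repeated inputs can be perturbed, and $L_{\mathcal D}$ converges in $L^1(P)$ as the perturbation vanishes.

## 3 Which Ground Truths Have a Receptive Field?

### 3.1 Scalar Outputs

Say that a likelihood *separates pairs* if the function $y\mapsto p(y\mid a)\,p(y\mid b)$ determines the unordered pair $\{a,b\}$. For $D_y=1$, this holds for additive noise with any bounded, positive, continuous density. It also holds for Bernoulli and Poisson observations with an injective link. We verify these cases in Appendix A.

**Theorem 3.1.** *Let $D_y=1$, let the likelihood separate pairs, and let $P$ be arbitrary. Then $\pi_P$ has receptive field $R$ if and only if $\mathcal X$ has a partition into cells of diameter at most $R/2$ such that the restrictions of $f$ to the cells are mutually independent.*

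**Corollary 3.2.** *In the same setting, $\pi_P$ is translation equivariant and has a finite receptive field if and only if the values $f_x$ are independent and identically distributed. If such a $P$ is continuous in probability, then $f$ is a deterministic constant.*

Both results are proved in Appendix A. The reason for them is that observing an intermediate input passes dependence along a chain. Dependence stays local only if every chain stops at a fixed wall, and stationarity then puts a wall between every two points.

The generalisation theorem of Ashman et al. remains correct as a statement about two prediction maps. Corollary 3.2 shows that, for these likelihoods, the true posterior can be one of them only for white noise.

### 3.2 Vector Outputs

For $D_y\ge2$, Gaussian noise does not separate pairs, and the conclusion of Theorem 3.1 fails (Section 4.4). The obstruction survives for continuous processes.

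**Theorem 3.3.** *Let $D_y$ be arbitrary and let the noise be Gaussian with positive definite covariance. Suppose that $P$ is stationary and continuous in probability. If $\pi_P$ has a finite receptive field, then $f$ is a deterministic constant.*

The proof is in Appendix B.

### 3.3 The Cost of a Finite Receptive Field

These results would matter little if (1) could hold up to an error such as $e^{-R^2}$. Our main quantitative result excludes this.

**Theorem 3.4.** *Let $D_y=1$ and let $P$ be stationary. Assume one of the following:*

- *(a) the observations are binary;*
- *(b) the noise is Gaussian and $|f|$ is bounded by a constant;*
- *(c) the noise is Gaussian and $f$ is a GP.*

*Suppose that observations at $0$ and $\tau$ are correlated for some $\tau\ne0$. Then there is a constant $C$ with the following property. For every $R\ge1$, there is a list of at most $CR$ inputs such that, when $\mathcal D$ is sampled from the ground truth at these inputs, every prediction map $\pi$ with receptive field $R$ satisfies*

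$$\mathbb E\,\mathrm{KL}\big[P_0\pi_P(\mathcal D)\,\big\|\,P_0\pi(\mathcal D)\big]\ \ge\ e^{-CR}. \tag{2}$$

*The same bound holds for the excess log-loss on a new observation at $0$.*

*If $D_x=1$, the inputs may instead be random. Place an independent geometric number of observations, with fixed positive mean, at each point of $\tau\mathbb Z$ in a bounded interval containing $[-CR,CR]$. In cases (a) and (c), one may also keep each such point independently with a fixed probability in $(0,1)$. The constant $C$ then also depends on this parameter.*

The correlation hypothesis is automatic if $P$ is continuous in probability and $\mathbb E[y\mid f_0]$ is not almost surely constant. The bound holds for each prior individually and for every architecture. For sliding window attention over the original input locations, it forces depth times window size to be $\Omega(\log(1/\epsilon))$.

The difficulty is cancellation. Many chains of observations link two distant inputs, and for a non-Gaussian prior, correlations of every order contribute. We rule out excessive cancellation with a statement about polynomials.

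**Definitions for the proposition.** Let $(m_S)$ be real numbers indexed by the finite subsets of $\mathbb Z$ and invariant under shifts, with $m_\varnothing=1$ and $|m_S|\le1$. For finite $V\subset\mathbb Z$ and distinct $i,j\in V$, put

$$Q_V(z)=\sum_{S\subset V}m_S\prod_{s\in S}z_s,\qquad \Delta^V_{ij}=Q_V\,\partial_i\partial_jQ_V-\partial_iQ_V\,\partial_jQ_V .$$

Up to sign, $\Delta^V_{ij}$ is the *Rayleigh difference* of $Q_V$. It does not depend on $z_i$ or $z_j$, and has degree at most two in each other variable. Let $\|F\|$ denote the largest modulus of a coefficient of a polynomial $F$. Using intervals of integers, set

$$\omega_l=\big\|\Delta_{0l}^{[-l,2l]}\big\|,\qquad \gamma=\big|m_{\{0,1\}}-m_{\{0\}}^2\big|.$$

**Proposition 3.5.** *There is an absolute constant $c_0>0$ such that, for every integer $n\ge1$, some $l\in[n,3n]$ satisfies $\omega_l\ge(c_0\gamma)^l$.*

When the $m_S$ are moments, $\gamma$ is the size of the covariance of neighbours, and $\Delta^V_{0l}/Q_V^2$ is a covariance at distance $l$ after reweighting the sites. We prove the proposition in Appendix C. In Appendix D we express the reweightings through actual observations and deduce Theorem 3.4.

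## 4 Examples

The following examples, all with $D_x=1$, illustrate the results and show that the rate and the hypotheses matter.

### 4.1 Compactly Supported Kernels

Take a centred GP with kernel $\max(0,1-|x-x'|)$ and noise variance $\sigma^2$. Observe it at $2/3$ and $4/3$. The second input lies outside the support of the kernel centred at $0$. Nevertheless, its weight in the posterior mean at $0$ is

$$-\frac{1}{9(1+\sigma^2)^2-1}\ne0 .$$

This contradicts the example in a footnote of Ashman et al. (2024, Section 2.5). By Corollary 3.2, no larger receptive field repairs it.

### 4.2 The Exponential Rate Is Attained

Let $f$ be the stationary Markov process on $\{-1,1\}$ that flips at rate $\lambda$. Let $\pi_R(\mathcal D)$ have independent marginals $P_x\pi_P(\mathcal D|_{x,R/2})$. This map is translation equivariant and has receptive field $R$. For every likelihood and every $\mathcal D$,

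$$\mathrm{KL}\big[P_0\pi_P(\mathcal D)\,\|\,P_0\pi_R(\mathcal D)\big]\le8\operatorname{artanh}^2(e^{-\lambda R}).$$

This follows from the standard contraction argument of Birkhoff (1957). A positive matrix whose image has diameter $h$ in log-odds has contraction coefficient $\tanh(h/4)$. These coefficients are submultiplicative and are unchanged by positive diagonal factors. The transition matrix over a distance $t$ has coefficient $e^{-2\lambda t}$.

Hence the data beyond $R/2$ on each side move the posterior log-odds by at most $4\operatorname{artanh}(e^{-\lambda R})$. A total shift of $h$ costs at most $h^2/8$ in KL divergence. For this process, with Gaussian noise or informative binary labels, the receptive field needed for error $\epsilon$ on all tasks is therefore $\Theta(\log(1/\epsilon))$.

### 4.3 Noise Is Necessary

Let $f_x$ be the minimum of $R/2$ and the time elapsed since the last point of a Poisson process. This process is stationary, bounded, continuous in probability and Markov. Its restrictions to two half-lines more than $R/2$ apart are independent.

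With noiseless observations, it has receptive field $R$. To see this, sort the context and target inputs, and cut the list at every gap longer than $R/2$. The pieces are independent Markov chains. Within a piece, the conditional law of the targets depends only on context points equal or adjacent to a target, and these are within $R/2$ of that target.

Corollary 3.2 shows that Gaussian noise of any positive variance destroys this property for every $R$.

### 4.4 Continuity Is Necessary for Vector Outputs

Let $f_x=(U_x,U_{x+1})$, where the $U_x$ are independent standard normal variables, and add isotropic Gaussian noise. The $U_x$ remain independent under every posterior. So $\pi_P$ is translation equivariant with receptive field $2$, although $f_x$ and $f_{x+1}$ are dependent for every $x$.

## 5 Related Work

**Neural processes.** The closest lower bounds we know are those of Young (2026). That work proves an $\Omega(\sqrt\kappa\log(1/\epsilon))$ depth bound for transformer NPs on a constructed family of GP problems with condition number $\kappa$. It also relates the depth and filter support of convolutional NPs, for GPs on periodic grids, to trigonometric approximation. Those results concern specific architectures and a posterior mean that is linear in the data. Theorem 3.4 is information-theoretic, and covers every correlated stationary GP as well as non-Gaussian priors. It does not bound the depth of models with global attention.

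**Decay of conditional dependence.** Exponential decay is classical for inverses of banded matrices (Demko et al., 1984), and forgetting rates have been studied for finite-state filters (Atar & Zeitouni, 1997). Zhang & Gopalakrishnan (2025) prove exponential upper bounds on conditional mutual information for noisy high-temperature Gibbs distributions, and note that noise generically destroys the Markov property. Our results identify all exceptions to the failure of (1) for scalar outputs, and give lower bounds with no Markov assumption. Section 4.3 is a continuous-time analogue of the finitely dependent Markov chains studied by Aaronson et al. (1992).

**Techniques.** The use of two independent copies is standard in correlation inequalities (Ginibre, 1970). The passing of dependence through a binary or Gaussian variable is known as weak transitivity (Pearl, 1988). The link between vanishing Rayleigh differences and factorisation is also known; see Al Ahmadieh & Vinzant (2024, Proposition 2.2). Their Theorem 3.1 contains a determinantal form of identity (7) below. The coefficient bounds in (6) are due to Mahler (1962). To our knowledge, the triangle inequality and stability estimate in Appendix C are new.

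## 6 Conclusion

For the noisy observation models studied here, a Bayesian posterior can be translation equivariant or have a finite receptive field, but has both properties only in degenerate cases. Imposing a finite receptive field costs at least $e^{-CR}$ in the three settings of Theorem 3.4.

The quantitative bound has two limitations: (1) it does not cover unbounded non-Gaussian priors in regression, or vector outputs, for which we prove only the exact obstruction; and (2) for $D_x\ge2$, it uses chosen rather than random context inputs. We do not know whether these restrictions can be removed.

## References

Aaronson, J., Gilat, D., and Keane, M. On the structure of 1-dependent Markov chains. *Journal of Theoretical Probability*, 5, 1992.

Al Ahmadieh, A. and Vinzant, C. Determinantal representations and the image of the principal minor map. *International Mathematics Research Notices*, 2024(10), 2024. arXiv:2205.05267.

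Ashman, M., Diaconu, C., Kim, J., Sivaraya, L., Markou, S., Requeima, J., Bruinsma, W. P., and Turner, R. E. Translation equivariant transformer neural processes. *ICML*, 2024. arXiv:2406.12409.

Atar, R. and Zeitouni, O. Lyapunov exponents for finite state nonlinear filtering. *SIAM Journal on Control and Optimization*, 35, 1997.

Birkhoff, G. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85, 1957.

Bruinsma, W. P. *Convolutional Conditional Neural Processes*. PhD thesis. arXiv:2408.09583, 2024.

Demko, S., Moss, W. F., and Smith, P. W. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

Foong, A. Y. K., et al. Meta-learning stationary stochastic process prediction with convolutional neural processes. *NeurIPS*, 2020.

Garnelo, M., et al. Conditional neural processes. *ICML*, 2018.

Ginibre, J. General formulation of Griffiths' inequalities. *Communications in Mathematical Physics*, 16, 1970.

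Gordon, J., et al. Convolutional conditional neural processes. arXiv:1910.13556, 2019.

Mahler, K. On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*, 37, 1962.

Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Young, R. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

Zhang, Y. and Gopalakrishnan, S. Conditional mutual information and information-theoretic phases of decohered Gibbs states. arXiv:2502.13210, 2025.

## A Proofs for Subsection 3.1

**Likelihoods that separate pairs.** For Bernoulli and Poisson observations, the products at $y=0$ and $y=1$ determine the sum and the product of the two means. They therefore determine the pair.

Now let $p(y\mid a)=\kappa(y-a)$, where $\kappa$ is a positive continuous density. Suppose that distinct pairs $a\le b$ and $a'\le b'$ give the same product. Then $(\log\kappa)*\nu=0$, where $\nu=\delta_a+\delta_b-\delta_{a'}-\delta_{b'}$. Let $F(t)=\nu((-\infty,t])$. We construct a non-zero, compactly supported $G\ge0$ as follows.

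- If $F$ has constant sign, take $G=|F|$. Then $G'=\pm\nu$.
- Otherwise, after exchanging the pairs if necessary, $F=1_{[a,a')}-1_{[b',b)}$ with $a<a'\le b'<b$. By the intermediate value theorem, some $\beta$ satisfies $\int e^{-\beta s}F(s)\,\mathrm ds=0$. Take $G(t)=\int_{-\infty}^te^{\beta(t-s)}F(s)\,\mathrm ds$. Then $G''-\beta G'=\nu$.

Thus $\psi=(\log\kappa)*G$ satisfies $\psi'=0$ or $\psi''=\beta\psi'$, so it is bounded below on a half-line. Normalise $G$ to have integral one. Jensen's inequality gives $e^\psi\le\kappa*G$, which is integrable. This is a contradiction.

**Proof of Theorem 3.1.** Suppose that the partition exists. The posterior factorises over cells, so its marginal at $\mathbf x$ depends only on the data in cells that contain a target. These data all belong to $\mathcal D|_{\mathbf x,R/2}$, which gives (1).

Conversely, assume (1). Let $\tilde f$ be an independent copy of $f$. Let $W\subset\mathcal X$ be finite, and let $x,x'\in W$ satisfy $|x-x'|>R/2$.

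*Step 1: removing the likelihood.* We claim that

$$\mathbb E\Big[\big(g(f_x)-g(\tilde f_x)\big)\big(h(f_{x'})-h(\tilde f_{x'})\big)\,G\Big]=0 \tag{3}$$

for all bounded Borel $g,h$, and every bounded Borel function $G$ of the unordered pairs $\{f_w,\tilde f_w\}$, $w\in W$.

Let $\mathcal D$ have inputs in $W$. Appending $(x',y)$ does not change the posterior of $f_x$. Hence $g(f_x)$ and $p(y\mid f_{x'})$ are uncorrelated under $\pi_P(\mathcal D)$. This is (3) for $h=p(y\mid\cdot)$ and $G=L_{\mathcal D}(f)L_{\mathcal D}(\tilde f)$.

These functions $G$ are bounded, include $1$, and are closed under multiplication. By the monotone class theorem, (3) extends to all bounded $G$ measurable for the $\sigma$-algebra they generate. With $y$ ranging over a countable dense set, the map $\{a,b\}\mapsto(p(y\mid a)p(y\mid b))_y$ is a Borel injection. By the Lusin–Souslin theorem, its inverse is Borel. The $\sigma$-algebra is therefore that of the unordered pairs.

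It remains to allow general $h$. Separation of pairs implies that $p(\cdot\mid a)\ne p(\cdot\mid b)$ for $a\ne b$. So $\{(a,b):a\ne b\}$ has a countable partition into symmetric Borel sets $E_n$, on each of which some $|p(y_n\mid a)-p(y_n\mid b)|$ is bounded away from zero. Apply (3) with $p(y_n\mid\cdot)$, and with $G$ multiplied by the bounded symmetric function

$$1_{E_n}(a,b)\,\frac{h(a)-h(b)}{p(y_n\mid a)-p(y_n\mid b)},\qquad(a,b)=(f_{x'},\tilde f_{x'}).$$

Summing over $n$ proves the claim.

*Step 2: finitely many inputs and values.* Let $\mathcal B=(B_i)$ be a finite Borel partition of $\mathbb R$. Put

$$F_w=\sum_it_{w,i}1_{B_i},\qquad Q(t)=\mathbb E\prod_{w\in W}F_w(f_w).$$

This probability generating function is homogeneous of degree one in each group of variables $t_w$. Its irreducible factors are homogeneous in each group, so each group occurs in exactly one factor. The factors thus partition $W$ into blocks, across which the discretised values of $f$ are independent.

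For positive $t$, apply (3) with $g=1_{B_i}/F_x$, $h=1_{B_j}/F_{x'}$ and $G=\prod_wF_w(f_w)F_w(\tilde f_w)$. This gives the polynomial identity

$$Q\,\partial_{x,i}\partial_{x',j}Q=\partial_{x,i}Q\;\partial_{x',j}Q.$$

If $x$ and $x'$ belonged to the same irreducible factor $Q_1$, the identity would also hold for $Q_1$. Choose $i,j$ for which both first derivatives of $Q_1$ are non-zero. Then $Q_1$ divides one of these derivatives, which is impossible by degree. Hence every block has diameter at most $R/2$.

*Step 3: passing to the limit.* For each $(W,\mathcal B)$, extend the partition from Step 2 to $\mathcal X$ by singletons. Order the indices by inclusion and refinement. This gives a net of equivalence relations in the compact space $\{0,1\}^{\mathcal X\times\mathcal X}$. Any cluster point is an equivalence relation whose classes have diameter at most $R/2$.

On any finite set, the cluster point agrees with members of the net having arbitrarily large $W$ and arbitrarily fine $\mathcal B$. The probability of every event $\bigcap_{w\in W_0}\{f_w\in A_w\}$, with $W_0$ finite, therefore factorises over its classes. This is the required independence. ∎

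**Proof of Corollary 3.2.** Independent, identically distributed values clearly give both properties. Conversely, $P$ is stationary and has a partition as in Theorem 3.1. Every translate of this partition also has independent cells.

Given $x\ne x'$, the points $x+k(x'-x)$, $k\in\mathbb Z$, do not all lie in one cell. Two consecutive points are separated, so some translate of the partition separates $x$ from $x'$. A common refinement of finitely many partitions with independent cells again has independent cells. Any finitely many values of $f$ are therefore independent.

If $P$ is continuous in probability, letting $x'\to x$ shows that $f_x$ is independent of itself. ∎

## B Proof of Theorem 3.3

Whiten the noise, and take orthonormal coordinates on the affine hull of the support of $f_0$. Suppose that this hull has dimension $d\ge1$. For finite $W\subset\mathcal X$ and $\theta=(t_w,s_w)_{w\in W}\in(\mathbb R^d\times(0,\infty))^W$, define

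$$Z(\theta)=\mathbb E\exp\sum_{w\in W}\Big(t_w\cdot f_w-\tfrac12s_w|f_w|^2\Big),\qquad C_\theta(x,x')=\nabla_{t_x}\nabla_{t_{x'}}^{\top}\log Z .$$

Both are real analytic in $\theta$. The matrix $C_\theta(x,x')$ is the covariance of $f_x$ and $f_{x'}$ under the tilted law. Any other site $w$ can be removed by setting $t_w=0$ and letting $s_w\downarrow0$. Call $x,x'$ *decoupled* if $C_\theta(x,x')=0$ for every $W$ containing them and every $\theta$.

*Distant inputs are decoupled.* If every $s_w$ is a positive integer, the tilted law is the posterior given $s_w$ observations at each $w$, with sum $t_w$. For $|x-x'|>R/2$, the posterior mean of $f_x$ does not depend on $t_{x'}$. Hence $C_\theta(x,x')=0$.

As a function of one $s_w$, each entry of $Z^2C_\theta(x,x')$ is holomorphic on $\operatorname{Re}s_w>0$ and bounded on $\operatorname{Re}s_w\ge1/2$. A bounded holomorphic function on this half-plane that vanishes at all positive integers is zero, because these zeros violate the Blaschke condition. Applying this to one variable at a time gives $C_\theta(x,x')=0$ for all $\theta$.

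*An identity for decoupled inputs.* Differentiation under the expectation gives

$$\partial_{s_w}\log Z=-\tfrac12\Big(\operatorname{tr}\nabla_{t_w}^2\log Z+|\nabla_{t_w}\log Z|^2\Big).$$

Apply $\nabla_{t_x}\nabla_{t_{x'}}^\top$. If $x,x'$ are decoupled, all terms but one vanish, leaving

$$C_\theta(x,w)\,C_\theta(w,x')=0. \tag{4}$$

*Descent.* Take $W=\{0,\tau\}$, $t=0$ and $s=1$. As $\tau\to0$, the matrix $C_\theta(0,\tau)$ tends to the covariance of $f_0$ under the law proportional to $e^{-|f_0|^2}\mathrm dP$. This limit is positive definite, so we can fix $\tau\ne0$ for which the matrix is invertible.

By stationarity and removal of sites, $\det C_\theta(k\tau,(k+1)\tau)$ is not identically zero, for any $W$ containing these two inputs. By analyticity, it is non-zero on a dense set of $\theta$.

Suppose that $0$ and $(k+1)\tau$ are decoupled, with $k\ge1$. Then (4) with $w=k\tau$, together with continuity and removal of sites, shows that $0$ and $k\tau$ are decoupled. Starting from large $k$, we conclude that $0$ and $\tau$ are decoupled. This contradicts the choice of $\tau$. ∎

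## C Proof of Proposition 3.5

In this appendix, $c$ denotes an absolute constant that may change from line to line. Write $\langle\cdot\rangle$ for the average over independent uniform variables on the unit circle. The *Mahler measure* of a polynomial is $\mathrm M(F)=\exp\langle\log|F|\rangle$. Jensen's formula gives

$$\mathrm M(a_0+a_1z)=\max(|a_0|,|a_1|),\qquad \mathrm M(a_0+a_1z+a_2z^2)\ge\max\big(|a_0|,\tfrac12|a_1|,|a_2|\big). \tag{5}$$

If $F\ne0$ has degree at most two in each of $v$ variables, then

$$\max\big(|F(0)|,\,2^{-v}\|F\|\big)\le\mathrm M(F)\le3^v\|F\|,\qquad \big\langle|F|^{-1/4}\big\rangle\le c^v\|F\|^{-1/4}. \tag{6}$$

The lower bound on $\mathrm M(F)$ follows by iterating (5). The upper bound holds because $|F|\le3^v\|F\|$ on the torus. For the last bound, note that $\langle|z-\alpha|^{-1/2}\rangle\le c\max(1,|\alpha|)^{-1/2}$. Factorisation and Cauchy–Schwarz then give $\langle|F|^{-1/4}\rangle\le c\,\mathrm M(F)^{-1/4}$ when $v=1$. Combine this with (5) and integrate one variable at a time, following a monomial whose coefficient has modulus $\|F\|$.

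Define

$$d_V(i,j)=\log\frac{4\,\mathrm M(Q_V)^2}{\mathrm M(\Delta^V_{ij})},$$

with the value $+\infty$ if $\Delta_{ij}^V=0$.

**Lemma C.1 (Triangle inequality).** *For distinct $i,k,j\in V$, we have $d_V(i,j)\le d_V(i,k)+d_V(k,j)$.*

*Proof.* We drop $V$ from the notation. Write $Q=A+z_kB$ and $\Delta_{ij}=a_0+a_1z_k+a_2z_k^2$. If $B=0$, then $\Delta_{ik}=0$ and there is nothing to prove.

Otherwise, evaluate at $z_k=-A/B$, where $Q$ vanishes. There $\Delta_{ij}=-\partial_iQ\,\partial_jQ$, $\Delta_{ik}=-B\,\partial_iQ$ and $\Delta_{kj}=-B\,\partial_jQ$. Since $\Delta_{ik}$ and $\Delta_{kj}$ do not depend on $z_k$, we obtain

$$\Delta_{ik}\Delta_{kj}=-\big(a_0B^2-a_1AB+a_2A^2\big). \tag{7}$$

By (5), the right side has modulus at most $4\,\mathrm M_k(\Delta_{ij})\,\mathrm M_k(Q)^2$, where $\mathrm M_k$ is the Mahler measure in $z_k$ alone. Averaging logarithms over the other variables gives

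$$\mathrm M(\Delta_{ik})\,\mathrm M(\Delta_{kj})\le4\,\mathrm M(\Delta_{ij})\,\mathrm M(Q)^2,$$

which is the claim. ∎

Lemma C.1 is not enough by itself, because the bound that (6) gives for $d_V(0,1)$ grows with $|V|$. The next lemma shows that fast decay of $\omega_l$ beyond a scale $k$ prevents this growth at that scale.

**Lemma C.2 (Stability).** *There are absolute constants $K_0,c_1>0$ with the following property. Suppose that $K\ge K_0$, that $\omega_k\ge e^{-Kk}$, and that $\omega_l\le e^{-Kl}$ for $k<l\le L$. Then*

$$d_V(0,k)\le(K+c_1)k\qquad\text{whenever }[-k,2k]\subset V\subset[-L,L].$$

*Proof.* Setting a variable to zero removes its site. Hence $\|\Delta^U_{0k}\|\ge e^{-Kk}$ for every $U\supset[-k,2k]$. For $U=V\cap[-2k,2k]$, the bounds (6) give $d_U(0,k)\le(K+c)k$. We add the other points of $V$ in order of increasing modulus, and show that the total increase is at most one.

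Let $U$ be the current set, let $t$ be the new point, and put $l=|t|>2k$. Then $U\cup\{t\}\subset[-l,l]$. Write $Q_{U\cup\{t\}}=A+z_tB$, so that $A=Q_U$. On the torus, $A$, $B$ and their first derivatives are bounded by $4^l$.

Let $\Delta F=F\,\partial_0\partial_kF-\partial_0F\,\partial_kF$. As a quadratic in $z_t$, $\Delta(A+z_tB)$ has constant coefficient $\Delta A$ and quadratic coefficient $\Delta B$. By (5),

$$d_{U\cup\{t\}}(0,k)-d_U(0,k)\le\langle J\rangle,\qquad J=2\log^+\Big|\frac BA\Big|-\log^+\Big|\frac{\Delta B}{\Delta A}\Big|.$$

Both $A$ and $\Delta A$ are non-zero almost everywhere. Where $|B|\le|A|$, we have $J\le0$. Where $|B|>|A|$, we have

$$J\le2\log\frac{4^l}{|A|}\qquad\text{and}\qquad J\le-\log|\rho|,\quad\text{where }\rho=\frac{\Delta B/B^2}{\Delta A/A^2}. \tag{8}$$

To estimate $\rho$, observe that $E:=A\,\partial_0B-B\,\partial_0A$ equals $\Delta_{0t}^{U\cup\{t\}}$. Shift invariance gives $\|E\|\le\omega_l\le e^{-Kl}$ for either sign of $t$. Moreover,

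$$\frac{\Delta B}{B^2}-\frac{\Delta A}{A^2}=\partial_k\Big(\frac{E}{AB}\Big)=\frac{AB\,\partial_kE-E\,\partial_k(AB)}{A^2B^2}.$$

Thus, where $|B|>|A|$,

$$|\rho-1|\le\xi:=\frac{c^le^{-Kl}}{|A|^2\,|\Delta A|}.$$

If $\xi\le1/2$, the second bound in (8) gives $J\le2\xi$. If $\xi>1/2$, use the first bound together with $\log u\le16u^{1/16}$. Since $4^l/|A|\ge1$, in all cases

$$J\le64\Big(\frac{4^l\xi}{|A|}\Big)^{1/16}\le c^le^{-Kl/16}\,|A|^{-3/16}\,|\Delta A|^{-1/16}.$$

Now $\|A\|\ge1$ and $\|\Delta A\|\ge e^{-Kk}$. Hölder's inequality and (6) give

$$\langle J\rangle\le c^le^{-Kl/16}\big\langle|A|^{-1/4}\big\rangle^{3/4}\big\langle|\Delta A|^{-1/4}\big\rangle^{1/4}\le c^le^{-K(l-k)/16}\le\big(ce^{-K/32}\big)^l.$$

Each $l$ occurs at most twice. The increments therefore sum to at most one if $K_0$ is large enough. ∎

**Proof of Proposition 3.5.** We may assume that $\gamma>0$. Since $\gamma\le2$, the number $K=K_0+\log(2/\gamma)$ is at least $K_0$. Also $\omega_1\ge\gamma\ge e^{-K}$. Let $k$ be the largest integer in $[1,3n]$ with $\omega_k\ge e^{-Kk}$. If $k\ge n$, take $l=k$.

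Otherwise, let $l=k\lceil n/k\rceil\in[n,2n)$ and $V=[-k,l+k]$. For $0\le j<l/k$, the translate $V-jk$ contains $[-k,2k]$ and lies in $[-3n,3n]$. Lemma C.2 and shift invariance give

$$d_V\big(jk,(j+1)k\big)\le(K+c_1)k.$$

By Lemma C.1, $d_V(0,l)\le(K+c_1)l$. Finally, $\mathrm M(Q_V)\ge1$ and $V\subset[-l,2l]$, so (6) yields

$$\omega_l\ge3^{-3l}\,\mathrm M(\Delta_{0l}^V)\ge\big(e^{-K-c_1}/27\big)^l.$$

In both cases, the claim holds with $c_0=e^{-K_0-c_1}/54$. ∎

## D Proof of Theorem 3.4

Here $C$ may change from line to line, but never depends on $R$. We index the input $j\tau$ by $j$, and set $n=\lfloor R/(2|\tau|)\rfloor+1$.

In each case we define numbers $m_S$ with $\gamma>0$ and take $l\in[n,3n]$ from Proposition 3.5. Then $l|\tau|>R/2$ and $l\le CR$. Put $H=[-l,2l]\setminus\{0,l\}$, so that $|H|\le3l$. Let $y_0,y_l$ be observations at sites $0$ and $l$. We first find a list of at most $Cl$ inputs in $H$ whose data $\mathcal D'$ satisfy

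$$\mathbb E\,\big|\operatorname{Cov}(y_0,y_l\mid\mathcal D')\big|\ge e^{-Cl}. \tag{9}$$

**Set-up for cases (a) and (b).** Code binary observations as $0$ and $1$. In case (b), rescale so that $|f|\le1$. Put $u_j=\mathbb E[y_j\mid f]$ and $m_S=\mathbb E\prod_{j\in S}u_j$. Then $\gamma=|\operatorname{Cov}(y_0,y_1)|>0$. With $\tilde f$ an independent copy of $f$, define

$$\Lambda(G)=\tfrac12\,\mathbb E\big[(u_0-\tilde u_0)(u_l-\tilde u_l)\,G\big].$$

Expanding the definitions gives

$$\Delta_{0l}^{[-l,2l]}=\Lambda\Big(\prod_{j\in H}\big(1+z_j(u_j+\tilde u_j)+z_j^2u_j\tilde u_j\big)\Big).$$

Hence there are $G_j\in\{1,\ u_j+\tilde u_j,\ u_j\tilde u_j\}$ with

$$\Big|\Lambda\Big(\prod_{j\in H}G_j\Big)\Big|\ge(c_0\gamma)^l. \tag{10}$$

On the other hand, writing $p(\mathcal D')=\mathbb E\,L_{\mathcal D'}(f)$, we have

$$\Lambda\big(L_{\mathcal D'}(f)L_{\mathcal D'}(\tilde f)\big)=p(\mathcal D')^2\operatorname{Cov}(y_0,y_l\mid\mathcal D'). \tag{11}$$

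**Case (a).** Use $u+\tilde u=1+u\tilde u-(1-u)(1-\tilde u)$. This writes $\Lambda(\prod_jG_j)$ as a signed sum of at most $3^{3l}$ terms of the form (11), none with a repeated input. Since $p(\mathcal D')\le1$, each term is bounded by the left side of (9) for its list of inputs. This proves (9).

**Case (b).** Let $\sigma^2$ be the noise variance. For $a,b\in[-1,1]$, put

$$\mu=\frac{a+b}2,\qquad q=e^{-(a-b)^2/(4\sigma^2)},\qquad\text{so that}\quad 0\le1-q\le\vartheta:=1-e^{-1/\sigma^2}<1.$$

We have $p(y\mid a)\,p(y\mid b)=q\,\mathcal N(y\mid\mu,\sigma^2/2)/(2\sigma\sqrt\pi)$. Each of $q$, $\mu q$ and $\mu^2q$ therefore equals $\int\chi(y)\,p(y\mid a)\,p(y\mid b)\,\mathrm dy$ for a fixed polynomial $\chi$ of degree at most two. Call these three functions *basic*.

Let $G$ be a product of $N$ basic functions, each evaluated at $(u_j,\tilde u_j)$ for some $j\in H$. Let $\mathcal D'$ have the corresponding $N$ inputs. The functions $|\chi(y)|\sup_{|a|\le1}p(y\mid a)$ are bounded. Integrating (11) against the polynomials $\chi$ therefore gives

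$$|\Lambda(G)|\le C^N\,\mathbb E\,\big|\operatorname{Cov}(y_0,y_l\mid\mathcal D')\big|. \tag{12}$$

Since $ab=\mu^2+\sigma^2\log q$, we have the uniformly convergent expansions

$$a+b=2\mu q\sum_{k\ge0}(1-q)^k,\qquad ab=\mu^2q\sum_{k\ge0}(1-q)^k-\sigma^2\sum_{k\ge1}\frac{(1-q)^k}k .$$

So $G_j=\sum_{k\ge0}g_{j,k}(1-q)^k$, where each $g_{j,k}$ is a linear combination of $1$, $\mu q$ and $\mu^2q$ with total coefficient mass at most $2+\sigma^2$.

Expand the product in (10) over indices $(k_j)_{j\in H}$. The terms with $\sum_jk_j>Tl$ contribute at most

$$2\,\vartheta^{Tl/2}\Big(\frac{2+\sigma^2}{1-\sqrt\vartheta}\Big)^{3l}.$$

Fix an integer $T$, independent of $l$, that makes this at most $\frac12(c_0\gamma)^l$. At most $2^{(T+3)l}$ terms remain. Each is a linear combination of products of at most $(T+3)l$ basic functions, with total coefficient mass at most $(2+\sigma^2)^{3l}2^{Tl}$. One of these products satisfies $|\Lambda(G)|\ge e^{-Cl}$, and (12) gives (9).

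**Case (c).** Let $\Gamma$ be the covariance matrix of one noisy observation at each site, rescaled to have unit diagonal. Put $m_S=\det\Gamma_S$. By Hadamard's inequality, $0<m_S\le1$. Also $\gamma=\Gamma_{01}^2>0$, and $Q_V=\det(I+\operatorname{diag}(z)\Gamma_V)$. Taking the Schur complement of the block $H$ gives

$$\Delta_{0l}^{[-l,2l]}=-\Bigg(\sum_{S\subset H}\det\begin{pmatrix}\Gamma_{0l}&\Gamma_{0S}\\ \Gamma_{Sl}&\Gamma_S\end{pmatrix}\prod_{s\in S}z_s\Bigg)^2 .$$

The determinant in the sum equals $\det\Gamma_S\cdot\operatorname{Cov}(y_0,y_l\mid y_S)$. Hence

$$(c_0\gamma)^l\le\omega_l\le2^{3l}\max_{S\subset H}\operatorname{Cov}(y_0,y_l\mid y_S)^2.$$

This gives (9), with no repeated inputs.

**From covariance to prediction error.** Condition on $\mathcal D'$. Let $\nu$ be the joint law of $(y_0,y_l)$, let $\nu'$ be the product of its marginals, and let $\phi$ be the product of the two centred variables. In all three cases, the conditional fourth central moments are bounded by a constant. In case (c), this holds because conditioning reduces Gaussian variances.

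By Cauchy–Schwarz and the bound of squared Hellinger distance by KL divergence,

$$\operatorname{Cov}(y_0,y_l\mid\mathcal D')^2\le2\int\phi^2\,\mathrm d(\nu+\nu')\int\big(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'}\big)^2\le C\,\mathrm{KL}[\nu\,\|\,\nu'].$$

Averaging and using (9) gives $I(y_0;y_l\mid\mathcal D')\ge e^{-CR}$.

Let $\mathcal D$ be $\mathcal D'$ with $(l\tau,y_l)$ appended. A predictor with receptive field $R$ ignores this last point, so its distribution $\hat p$ for $y_0$ depends only on $\mathcal D'$. Therefore

$$\mathbb E\,\mathrm{KL}\big[p(y_0\mid\mathcal D)\,\|\,\hat p\big]=I(y_0;y_l\mid\mathcal D')+\mathbb E\,\mathrm{KL}\big[p(y_0\mid\mathcal D')\,\|\,\hat p\big]\ge e^{-CR}.$$

This is the bound on the excess log-loss. Passing two distributions of $f_0$ through the likelihood cannot increase their KL divergence, so (2) follows.

**Random inputs.** Under either sampling scheme, in the cases for which it is stated, the numbers of observations at the sites $[-l,2l]$ agree with those of $\mathcal D$ with probability at least $e^{-Cl}$. On this event, every additional input is further than $R/2$ from the origin. The additional data leave the model's prediction unchanged. By convexity of the KL divergence, they cannot decrease its expected error relative to the posterior. Multiplying by the probability of the event completes the proof. ∎
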